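\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,mdframed}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\setlist[enumerate]{label={\rm(\roman*)}}
\numberwithin{equation}{section}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Id}{Id}

\title{Minimax rates for Lagrange multipliers in linearly constrained smooth convex optimization}
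\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a convex function $f$ with $\ell$-Lipschitz gradient is minimized subject to $Ax=b$, all primal-dual solutions share the vector $\nabla f(x_*)=-A^*\lambda_*$. We determine how accurately a possibly randomized method can compute it, in the worst case over all dimensions and all problems with $\|A\|\le a$ that have a primal-dual solution with $\|x_*\|\le R$ and $\|\lambda_*\|\le D$. If $f$ is known and $M$ products with $A$ or $A^*$ are allowed, the minimax error is exactly the smallest positive root $\eps$ of
\[
(\ell^2R^2/\eps^2-1)(a^2D^2/\eps^2-1)=M^2 .
\]
It has order $M^{-1/2}$ and is attained by averaging an over-relaxed Chambolle--Pock iteration. Hence neither inertia nor time rescaling can improve it. If $A$ is known and $N$ gradients are allowed, the minimax error is exactly $\min\{aD,\ell R/(2\tau_N)\}$, where $\tau_N\sim N/2$ is Nesterov's sequence. If both resources are limited, we find it up to a factor of five. When the singular values of $A^*$ are at least $\sigma\in(0,a/3]$, computing $\lambda_*$ itself to a small accuracy $\eps$ takes $\Theta(\ell R/(\sigma\eps))$ gradients and $\Theta(\ell aR/(\sigma^2\eps))$ products. We also find the worst-case order of the error in $\nabla f(x_*)$ and $A^*\lambda_*$ along the time rescaled primal-dual system with vanishing damping, for nondecreasing rescaling and the usual parameter range.
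\end{abstract}

\noindent\textbf{Key Words.} Lagrange multiplier, oracle complexity, primal-dual dynamical system, time rescaling, Lyapunov analysis, optimal method, lower bound
\vspace{1ex}

\noindent\textbf{AMS subject classification.} 37N40, 65K10, 68Q17, 90C25, 90C60

\section{Introduction}

\subsection{Problem statement and motivation}

This paper is concerned with the problem
\begin{equation}\label{pb}
\min f(x)\quad\text{subject to}\quad Ax=b,
\end{equation}
under the hypotheses
\begin{equation}\label{hyp}
\begin{cases}
\sX\text{ and }\sY\text{ are real Hilbert spaces};\\
f\colon\sX\to\sR\text{ is convex and has an $\ell$-Lipschitz continuous gradient};\\
A\colon\sX\to\sY\text{ is linear and bounded, and }b\in\sY;\\
\text{some pair }(x_*,\lambda_*)\text{ satisfies }\nabla f(x_*)+A^*\lambda_*=0\text{ and }Ax_*=b.
\end{cases}
\end{equation}
Such a pair is called a primal-dual solution. Neither component has to be unique, but the vector
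\[
g_*:=\nabla f(x_*)=-A^*\lambda_*
\]
is, and it determines the set of Lagrange multipliers. In resource allocation and energy dispatch its entries are the marginal prices. In mechanics it is the reaction force of the constraint.

Following the continuous model of Nesterov's method due to Su, Boyd and Cand\`es \cite{SBC}, Zeng, Lei and Chen \cite{ZLC} attached to \eqref{pb} a second-order primal-dual system with vanishing damping. Bo\c{t} and Nguyen \cite{BN} proved weak convergence of its trajectories. Hulett and Nguyen \cite{HN} inserted a time rescaling function $\delta$ and obtained the rate $\bO(1/(t^2\delta(t)))$ for the gap, the feasibility measure and the objective values. They also showed in \cite[Theorem 4.7]{HN} that rescaling speeds up the approximation of $g_*$:
\begin{equation}\label{HNrate}
\|\nabla f(x(t))-\nabla f(x_*)\|+\|A^*(\lambda(t)-\lambda_*)\|=o\bigl(t^{-1/2}\delta(t)^{-1/4}\bigr).
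\end{equation}
Further convergence results and little-$o$ rates for such systems and their discretizations were obtained recently in \cite{HHXF,HHXF2,HF}.

Any polynomial rate can be reached in \eqref{HNrate} by a suitable choice of the parameters. This leaves open how fast $g_*$ can actually be computed. We answer that question by counting the two operations of a full splitting algorithm: evaluations of $\nabla f$, and products with $A$ or $A^*$.

Consider all problems, in all dimensions, with $\|A\|\le a$ and with a primal-dual solution satisfying $\|x_*\|\le R$ and $\|\lambda_*\|\le D$. Let $\Err(N,M)$ be the smallest worst-case expected error in $g_*$ of a possibly randomized method that uses $N$ gradients and $M$ products. An infinite budget means that the corresponding object, $f$ or $A$, is known completely. Our main result, Theorem \ref{thm:main}, says the following.
\begin{itemize}
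\item If $f$ is known, the number of products that is necessary and sufficient for an error $\eps\le\min\{\ell R,aD\}$ is exactly
\[
\left\lceil\sqrt{\Bigl(\frac{\ell^2R^2}{\eps^2}-1\Bigr)\Bigl(\frac{a^2D^2}{\eps^2}-1\Bigr)}\;\right\rceil .
\]
\item If $A$ is known, then $\Err(N,\infty)=\min\{aD,\ell R/(2\tau_N)\}$, with $\tau_N$ as in \eqref{tau}.
\item For finite $N,M\ge1$, the error $\Err(N,M)$ lies between $2/5$ and $2$ times
\begin{equation}\label{Psi}
\Psi(N,M):=\min\Bigl\{\ell R,\ aD,\ \sqrt{\ell^2R^2/N^2+\ell aRD/M}\Bigr\}.
\end{equation}
\end{itemize}
Thus the two quantities in \eqref{HNrate} cannot decay faster than $M^{-1/2}$ in the worst case, although the residual of the optimality conditions can be reduced at the rate $1/M$ \cite{YR}. Theorem \ref{thm:mult} gives the optimal order for $\lambda_*$ itself when $A^*$ is bounded below. We do not determine the exact constant when $N$ and $M$ are both finite and both terms under the root in \eqref{Psi} matter.

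Lower bounds for \eqref{pb} are known for other criteria. Nemirovsky \cite{Nem} treated linear equations. Ouyang and Xu \cite{OX} found the optimal order for objective values and feasibility, and the strongly convex case is settled in \cite{Scaman,Salim}. For unconstrained minimization of function values, Drori \cite{Drori} proved that the optimized gradient method of Kim and Fessler \cite{KF} is exactly optimal. An upper bound of the order \eqref{Psi} is what one expects from the gap estimates for sliding methods \cite{LO,LOZ} and inequality \eqref{F} below. To our knowledge, the lower bounds for $g_*$ and $\lambda_*$, the two exact formulas and the estimators that attain them are new. Borrowed ingredients are credited where they are used.

\subsection{Notations and a preliminary result}

We fix a primal-dual solution and mark the deviation from it by a bar. Thus $\bar x=x-x_*$ for primal points, $\bar\lambda=\lambda-\lambda_*$ for dual points, and $\bar g=g-g_*$ for gradients. We write $\prox_\phi(v)$ for the minimizer of $\phi+\frac12\|\cdot-v\|^2$. Nesterov's sequence is
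\begin{equation}\label{tau}
\tau_0:=0,\qquad \tau_k:=\tfrac12\Bigl(1+\sqrt{1+4\tau_{k-1}^2}\Bigr).
\end{equation}
It satisfies $\tau_k^2-\tau_k=\tau_{k-1}^2$, $\tau_k\le k$ and $\tau_k\sim k/2$.

By \cite[Theorem 2.1.5]{Nes}, all $x,y\in\sX$ satisfy
\begin{equation}\label{smooth}
\frac1{2\ell}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\ip{\nabla f(y)}{x-y}\le\frac\ell2\|x-y\|^2 .
\end{equation}
The same holds for the primal-dual gap $F(x):=f(x)-f(x_*)+\ip{\lambda_*}{Ax-b}$, whose gradient is $\nabla f-g_*$. In particular, with $g=\nabla f(x)$,
\begin{equation}\label{F}
\frac1{2\ell}\|\bar g\|^2\le F(x)\le\ip{\bar g}{\bar x}-\frac1{2\ell}\|\bar g\|^2 .
\end{equation}
Since $F$ vanishes at every solution of \eqref{pb}, this also shows that $g_*$ is unique.

\section{From the primal-dual dynamical system to an oracle model}

\subsection{The worst-case rate of the time rescaled system}

The system studied in \cite{HN} is, for $t\ge t_0>0$,
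\begin{equation}\label{ds}
\begin{dcases}
\ddot x+\frac\alpha t\dot x+\delta(t)\bigl[\nabla f(x)+A^*(\lambda+\theta t\dot\lambda)+\beta A^*(Ax-b)\bigr]=0,\\
\ddot\lambda+\frac\alpha t\dot\lambda-\delta(t)\bigl[A(x+\theta t\dot x)-b\bigr]=0.
\end{dcases}
\end{equation}

\begin{mdframed}
\begin{assume}\label{ass}
The function $\delta$ is positive and continuously differentiable, and
\[
\alpha\ge3,\qquad\beta\ge0,\qquad\frac1{\alpha-1}\le\theta\le\frac12,\qquad
0\le\frac{t\dot\delta(t)}{\delta(t)}\le\frac1\theta-2\quad\forall t\ge t_0 .
\]
\end{assume}
\end{mdframed}
Write $z=(x,\lambda)$. By \cite[Lemma 3.1]{HN}, this assumption makes the energy
\[
\theta^2t^2\delta(t)\Bigl(F(x)+\frac\beta2\|Ax-b\|^2\Bigr)+\frac12\|\bar z+\theta t\dot z\|^2+\frac{\alpha\theta-\theta-1}2\|\bar z\|^2
\]
nonincreasing along solutions. We first show that the correct order in \eqref{HNrate} is the square of the one stated there. The argument is elementary, and it indicates what to expect from algorithms.

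\begin{prop}\label{prop:flow}
Let Assumption \ref{ass} hold and put $\rho(t):=t\sqrt{\delta(t)}$.
\begin{enumerate}
\item Along every solution of \eqref{ds}, both $\|\nabla f(x(t))-g_*\|$ and $\|A^*\bar\lambda(t)\|$ are $\bO(1/\rho(t))$.
\item There is $c>0$ such that, for every large $T$, both norms are at least $c/\rho(T)$ at time $T$ for some problem on $\sR^2$ with $\ell=2$ and $\|A\|=1$, and some solution that starts at rest at distance one from $(x_*,\lambda_*)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Put $p:=1/\theta$ and $\sM\psi(t):=pt^{-p}\int_{t_0}^ts^{p-1}\psi(s)\,ds$. The equation $y+\theta t\dot y=\psi$ gives $y=(t_0/t)^py(t_0)+\sM\psi$. Since $t^{-p}\rho(t)^2$ is nonincreasing, we have $t^{-p}=\bO(\rho^{-2})$ and
\[
\sM[\rho^{-q}]\le\frac2{2-q}\,\rho^{-q}\qquad(0\le q<2).
\]
The energy bounds $\bar z+\theta t\dot z$, so $\bar z$ and $t\dot z$ are bounded. Together with \eqref{F} it also gives $\nabla f(x)-g_*=\bO(1/\rho)$. Integration by parts yields
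\[
\sM\Bigl[\frac1\delta\Bigl(\ddot z+\frac\alpha t\dot z\Bigr)\Bigr]
=pt^{-p}\Bigl[\frac{s^{p-1}\dot z(s)}{\delta(s)}\Bigr]_{t_0}^t
+\sM\Bigl[\Bigl(\alpha+1-p+\frac{t\dot\delta}\delta\Bigr)\frac{\dot z}{t\delta}\Bigr]=\bO(\rho^{-3/2}),
\]
because $\dot z/(t\delta)=\bO(\rho^{-2})$ and $\rho$ increases to infinity. The second and then the first equation of \eqref{ds} now give
\begin{equation}\label{avg}
Ax-b=\bO(\rho^{-3/2}),\qquad A^*\bar\lambda=-\sM[\nabla f(x)-g_*]+\bO(\rho^{-3/2}).
\end{equation}
This proves (i). The constants depend on the problem and the initial data only through upper bounds for $\ell$, $\|A\|$, $\|\bar z(t_0)\|$ and $\|\dot z(t_0)\|$.

(ii) For $0<\eta\le1$ take $f(x)=\frac12(\eta x_1+x_2)^2$, $Ax=x_2$ and $b=0$, so that $(x_*,\lambda_*)=0$. Start at rest from $x=(1,0)$, $\lambda=0$, and put $\gamma:=\eta x_1+x_2=\partial_2f(x)$. By (i), $|\gamma|\le C/\rho$ with $C$ independent of $\eta$. From $\frac d{dt}(t^\alpha\dot x_1)=-\eta t^\alpha\delta\gamma$ and the monotonicity of $\delta$ we get $|\dot x_1|\le C\eta\sqrt\delta$, hence $|x_1-1|\le C\eta\rho$. Choose $\eta=1/(2C\rho(T))$. By \eqref{avg}, $\gamma\ge\eta/2-\bO(\rho^{-3/2})$ on $[t_0,T]$, and
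\[
-\lambda(T)\ge\frac\eta2\bigl(1-(t_0/T)^p\bigr)-\bO\bigl(\rho(T)^{-3/2}\bigr).
\]
Both $\gamma(T)$ and $-\lambda(T)$ therefore exceed $\eta/4$ when $T$ is large.
\end{proof}

\begin{rmk}
The following count is heuristic and is not used in any proof. The gradient term in \eqref{ds} causes oscillations of frequency $\sqrt{\ell\delta(t)}$, and the coupling term causes oscillations of frequency $\theta t\delta(t)\|A\|$. Resolving them up to time $t$ takes $N\asymp\rho(t)$ gradients and $M\asymp\rho(t)^2$ products. In these units the error is of order $1/N\asymp M^{-1/2}$ for every admissible $\delta$. This is the order of \eqref{Psi}, with its two terms in balance.
\end{rmk}

\subsection{The oracle model}

Fix $\ell,a,R,D>0$. Let $\sP(\ell,a,R,D)$ be the class of problems, on arbitrary separable Hilbert spaces, that satisfy \eqref{hyp} with
\[
\|A\|\le a,\qquad\|x_*\|\le R,\qquad\|\lambda_*\|\le D
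\]
for some primal-dual solution. Here the origin serves as the initial guess.

A \emph{method} knows the spaces, the four parameters and $b$. It makes at most $N$ gradient calls $x\mapsto(f(x),\nabla f(x))$ and at most $M$ products, each of the form $x\mapsto Ax$ or $\lambda\mapsto A^*\lambda$. Then it returns $\hat g\in\sX$. The order of the calls, their arguments and the output are arbitrary Borel functions of a random seed and the previous answers. For $N=\infty$ the method is given $f$, and for $M=\infty$ it is given $A$. We define
\[
\Err(N,M):=\inf_{\text{methods}}\ \sup_{\sP(\ell,a,R,D)}\Ex\|\hat g-g_*\| .
\]

We will use the following scaling. For $\eta>0$, the substitution
\begin{equation}\label{scale}
(f,A,b)\mapsto(f/\eta,\ A/a,\ b/a)
\end{equation}
maps $\sP(\ell,a,R,D)$ onto $\sP(\ell/\eta,1,R,aD/\eta)$ and divides $g_*$ by $\eta$. Note also that the outputs $0$ and $\nabla f(0)$ have errors at most $aD$ and $\ell R$.

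For an integer $M\ge0$, let $\eps_M$ be the unique solution in $(0,\min\{\ell R,aD\}]$ of
\begin{equation}\label{epsM}
(\ell^2R^2-\eps^2)(a^2D^2-\eps^2)=M^2\eps^4 .
\end{equation}
The numbers $\eps_M^{-2}-(\ell R)^{-2}$ and $\eps_M^{-2}-(aD)^{-2}$ have geometric mean $M/(\ell aRD)$. Therefore
\begin{equation}\label{epsbounds}
\frac M{\ell aRD}\le\frac1{\eps_M^2}\le\frac M{\ell aRD}+\frac1{\min\{\ell R,aD\}^2}.
\end{equation}

\section{Upper bounds via energy functions}

All methods in this section are deterministic, and the problem belongs to $\sP(\ell,a,R,D)$.

\subsection{The energy function of a leapfrog scheme}

Let $\|A\|\le1$ and $0\le s_0\le s_1\le\dots\le1$, and let $\phi_1,\phi_2,\dots$ be differentiable convex functions. Starting from $(u_0,w_0)\in\sX\times\sY$, define for $j\ge1$
\begin{equation}\label{leap}
\begin{dcases}
w_j=w_{j-1}+(s_{j-1}+s_j)(Au_{j-1}-b),\\
p_j=\prox_{s_j\phi_j}(u_{j-1}-s_jA^*w_j),\\
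u_j=2p_j-u_{j-1}.
\end{dcases}
\end{equation}
For constant steps this is the Chambolle--Pock iteration \cite{CP} with the limiting relaxation parameter $2$; see \cite{Condat,CP2} for relaxation. The first $J$ steps take $2J$ products, or $2J-1$ if $u_0=0$. We use the energy
\[
E_j:=\|\bar u_j\|^2+\|\bar w_j\|^2+2s_j\ip{A\bar u_j}{\bar w_j}.
\]

\begin{lem}\label{lem:energy}
Put $d_j:=\nabla\phi_j(p_j)-g_*$. For every $j\ge1$,
\[
\|\bar p_j-s_jd_j\|^2\le E_j\le E_{j-1}-4s_j\ip{d_j}{\bar p_j}.
\]
\end{lem}

\begin{proof}
Let $E_{j-1/2}:=\|\bar u_{j-1}\|^2+\|\bar w_j\|^2-2s_j\ip{A\bar u_{j-1}}{\bar w_j}$. Inserting $\bar w_j=\bar w_{j-1}+(s_{j-1}+s_j)A\bar u_{j-1}$ gives
\[
E_{j-1/2}=E_{j-1}-(s_j^2-s_{j-1}^2)\|A\bar u_{j-1}\|^2\le E_{j-1}.
\]
Next, $\bar u_j-\bar u_{j-1}=-2s_j(d_j+A^*\bar w_j)$ and $\bar u_j+\bar u_{j-1}=2\bar p_j$. The inner product of these identities is
\[
\|\bar u_j\|^2-\|\bar u_{j-1}\|^2=-4s_j\ip{d_j}{\bar p_j}-2s_j\ip{A(\bar u_j+\bar u_{j-1})}{\bar w_j},
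\]
that is, $E_j=E_{j-1/2}-4s_j\ip{d_j}{\bar p_j}$. Finally, $s_j\|A\|\le1$ implies $E_j\ge\|\bar u_j+s_jA^*\bar w_j\|^2=\|\bar p_j-s_jd_j\|^2$.
\end{proof}

\subsection{A method for a given number of products}

\begin{prop}\label{prop:upM}
For every $M\ge0$ we have $\Err(\infty,M)\le\eps_M$.
\end{prop}

\begin{proof}
For $M=0$ use the output $0$ or $\nabla f(0)$. Let $M\ge1$ and
\[
\vartheta:=\sqrt{\frac{a^2D^2-\eps_M^2}{\ell^2R^2-\eps_M^2}} .
\]
Apply \eqref{scale} with $\eta=\vartheta\ell$. In the scaled problem, \eqref{F} gives $\ip{\bar g}{\bar x}\ge\vartheta\|\bar g\|^2$ for $g=\nabla f(x)$. Run $J:=\lceil M/2\rceil$ steps of \eqref{leap} with $w_0=0$, and with $\phi_j=f$ and $s_j=1$ for $j\ge1$. Write $g_j:=\nabla f(p_j)$. The initialization depends on the parity of $M$.

If $M$ is odd, take $s_0=0$ and $u_0=0$. Then $E_0=\|x_*\|^2+\|\lambda_*\|^2$.

If $M$ is even, take $s_0=1$ and $u_0=p_0:=\prox_f(0)$. Then $g_0=-p_0$, so $g_*=-p_0-\bar g_0$ and
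\[
E_0=\|\bar p_0\|^2+\|\lambda_*\|^2+2\ip{\bar p_0}{g_*}
=\|x_*\|^2+\|\lambda_*\|^2-\|p_0\|^2-2\ip{\bar g_0}{\bar p_0}.
\]

In both cases $M$ products are used. For the last step, Lemma \ref{lem:energy} gives
\[
E_{J-1}\ge\|\bar p_J-\bar g_J\|^2+4\ip{\bar g_J}{\bar p_J}=\|\bar p_J+\bar g_J\|^2\ge(1+\vartheta)^2\|\bar g_J\|^2,
\]
where we used $\ip{\bar p_J+\bar g_J}{\bar g_J}\ge(1+\vartheta)\|\bar g_J\|^2$. Put $\omega_j:=4\vartheta$ for $1\le j<J$ and $\omega_J:=(1+\vartheta)^2$. For even $M$ include also the index $0$, with $\omega_0:=2\vartheta$. Summing the energy inequalities, we obtain
\[
\sum_j\omega_j\|\bar g_j\|^2\le\|x_*\|^2+\|\lambda_*\|^2,\qquad\sum_j\omega_j=1+2M\vartheta+\vartheta^2 .
\]
Let $\hat g$ be the mean of the $g_j$ with the weights $\omega_j$. After undoing the scaling, convexity gives
\[
\|\hat g-g_*\|^2\le\frac{\vartheta^2\ell^2R^2+a^2D^2}{1+2M\vartheta+\vartheta^2}.
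\]
By \eqref{epsM}, $\vartheta^2(\ell^2R^2-\eps_M^2)=a^2D^2-\eps_M^2=M\vartheta\eps_M^2$. Hence the last fraction equals $\eps_M^2$.
\end{proof}

\begin{rmk}\label{rmk:comp}
The same bound holds for $\min_x f(x)+h(Ax)$ with a known proper, convex and lower semicontinuous $h$. This includes inequality and conic constraints. The condition $Ax_*=b$ becomes $Ax_*\in\partial h^*(\lambda_*)$. Replace the dual update by $w_j=2q_j-w_{j-1}$, where $q_j=\prox_{h^*}(w_{j-1}+Au_{j-1})$. Monotonicity of $\partial h^*$ gives $\|\bar w_j\|^2-\|\bar w_{j-1}\|^2\le4\ip{A\bar u_{j-1}}{\bar q_j}$, which is $E_{j-1/2}\le E_{j-1}$. For odd $M$ use instead $w_1=\prox_{h^*}(0)$ in the first step. Then $\ip{Ax_*}{\bar w_1}\le-\ip{w_1}{\bar w_1}$, so $E_{1/2}\le\|x_*\|^2+\|\lambda_*\|^2$. The rest of the proof is unchanged.
\end{rmk}

\subsection{A method for a given number of gradients}

We run the optimized gradient method \cite{KF} on the feasible set and use its known energy function \cite{PPR}. The normal components of the gradients do not affect the iterates. They leave a surplus in the energy inequality, and this surplus produces the estimator.

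\begin{prop}\label{prop:upN}
For every $N\ge1$ we have $\Err(N,\infty)\le\ell R/(2\tau_N)$.
\end{prop}

\begin{proof}
By \eqref{scale} assume $\ell=1$. Let $Q$ be the orthogonal projection onto $\ker A$, so that $Qg_*=0$. Let $x_0=v_0$ be the feasible point of least norm, so that $\|\bar v_0\|\le R$. Put $h_k:=2\tau_k$ and $H_k:=2\tau_k^2=H_{k-1}+h_k$. With $d_0:=0$, define for $k=1,\dots,N$
\[
x_k=\frac{H_{k-1}(x_{k-1}-d_{k-1})+h_kv_{k-1}}{H_k},\qquad g_k=\nabla f(x_k),\qquad d_k=Qg_k,\qquad v_k=v_{k-1}-h_kd_k .
\]
Then $\bar g_k=d_k+n_k$ is an orthogonal decomposition, where $n_k:=(g_k-d_k)-g_*$. Multiply the right inequality of \eqref{F} at $x_k$ by $h_k$. Multiply the left inequality of \eqref{smooth}, for $F$ at $(x_{k-1},x_k)$, by $H_{k-1}$. Since $H_0=0$, adding them gives for all $k\ge1$
\begin{align*}
&H_kF(x_k)-H_{k-1}F(x_{k-1})+\frac{h_k}2\bigl(\|d_k\|^2+\|n_k\|^2\bigr)+\frac{H_{k-1}}2\|d_k-d_{k-1}\|^2\\
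&\qquad\le\ip{\bar g_k}{H_k\bar x_k-H_{k-1}\bar x_{k-1}}=h_k\ip{d_k}{\bar v_{k-1}}-H_{k-1}\ip{d_k}{d_{k-1}}.
\end{align*}
Moreover, $h_k\ip{d_k}{\bar v_{k-1}}=\frac12\|\bar v_{k-1}\|^2-\frac12\|\bar v_k\|^2+H_k\|d_k\|^2$. Hence
\[
V_k:=H_k\Bigl(F(x_k)-\frac12\|d_k\|^2\Bigr)+\frac12\|\bar v_k\|^2
\quad\text{satisfies}\quad V_k+\frac{h_k}2\|n_k\|^2\le V_{k-1}.
\]
By \eqref{F}, $V_N\ge\frac12H_N\|n_N\|^2$. Thus $H_N\|n_N\|^2+\sum_kh_k\|n_k\|^2\le R^2$. The weights add up to $2H_N=4\tau_N^2$, so the output
\[
\hat g=(\Id-Q)\Bigl(\frac12g_N+\frac1{2H_N}\sum_{k=1}^Nh_kg_k\Bigr)
\]
has error at most $R/(2\tau_N)$.
\end{proof}

\subsection{An explicit method for two finite budgets}

The next method needs neither $\prox_f$ nor $Q$. Its outer loop is the Auslender--Teboulle scheme \cite{AT}. The outer and inner loops are linked as in the sliding methods \cite{LO,LOZ}, with \eqref{leap} as the inner solver.

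Choose $n\ge1$, positive integers $m_1,\dots,m_n$ and step lengths $0<\hat s_1\le\dots\le\hat s_n\le1$. Set
\[
h_k:=m_k\hat s_k,\qquad H_k:=h_1+\dots+h_k,\qquad\Gamma:=\max_kh_k^2/H_k ,
\]
and $H_0:=0$. Apply \eqref{scale} with $\eta=aD/R$, so that $a=1$ and $D=R$. Start with $x_0=v_0=u_0=0$, $w_0=0$ and $s_0=0$. At stage $k=1,\dots,n$, compute
\[
y_k=\frac{H_{k-1}x_{k-1}+h_kv_{k-1}}{H_k},\qquad g_k=\nabla f(y_k).
\]
Continue \eqref{leap} for $m_k$ steps of length $\hat s_k$ with the quadratic function
\[
\phi(x)=\ip{g_k}x+\frac{\ell\Gamma}{2h_k}\|x-v_{k-1}\|^2 .
\]
Let $v_k$ be the mean of the $m_k$ points $p_j$ so obtained, and put $x_k=(H_{k-1}x_{k-1}+h_kv_k)/H_k$. The output is $\hat g=\frac12\nabla f(x_n)+\frac1{2H_n}\sum_kh_kg_k$, scaled back to the original problem.

\begin{prop}\label{prop:upNM}
This method uses $n+1$ gradients and $2(m_1+\dots+m_n)-1$ products, and
\[
\|\hat g-g_*\|^2\le\frac{\Gamma\ell^2R^2+\ell aRD}{2H_n}.
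\]
\end{prop}

\begin{proof}
We work with the scaled problem. Let $E^k\ge0$ be the energy at the end of stage $k$, so that $E^0\le2R^2$. The function $p\mapsto\ip{\nabla\phi(p)-g_*}{\bar p}$ is convex. Lemma \ref{lem:energy} and Jensen's inequality therefore give
\[
\frac{E^{k-1}-E^k}4\ge h_k\ip{\bar g_k}{\bar v_k}+\frac{\ell\Gamma}2\bigl(\|v_k-v_{k-1}\|^2+\|\bar v_k\|^2-\|\bar v_{k-1}\|^2\bigr).
\]
Let $L_k(x):=F(y_k)+\ip{\bar g_k}{x-y_k}$. Then $L_k\le F$, and $L_k(x_*)\le-\|\bar g_k\|^2/(2\ell)$ by \eqref{F}. Since $x_k-y_k=h_k(v_k-v_{k-1})/H_k$, inequality \eqref{smooth} yields
\begin{align*}
H_kF(x_k)&\le H_{k-1}L_k(x_{k-1})+h_kL_k(v_k)+\frac{\ell\Gamma}2\|v_k-v_{k-1}\|^2\\
&\le H_{k-1}F(x_{k-1})-\frac{h_k}{2\ell}\|\bar g_k\|^2+h_k\ip{\bar g_k}{\bar v_k}+\frac{\ell\Gamma}2\|v_k-v_{k-1}\|^2 .
\end{align*}
Thus $H_kF(x_k)+\frac{\ell\Gamma}2\|\bar v_k\|^2+\frac14E^k$ decreases by at least $\frac{h_k}{2\ell}\|\bar g_k\|^2$ at stage $k$. Summing and applying \eqref{F} at $x_n$, we find
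\[
H_n\|\nabla f(x_n)-g_*\|^2+\sum_{k=1}^nh_k\|\bar g_k\|^2\le\Gamma\ell^2R^2+\ell R^2 .
\]
The weights add up to $2H_n$, and undoing the scaling gives the claim.
\end{proof}

\section{Lower bounds and the minimax error}

\subsection{The lower bound for products}

Let $I=I_1\cup I_2\cup I_3$ be a partition of a finite set, and give each index a \emph{level} in $\{0,1,\dots\}$. Take $\sR^{I_1}$ as the dual space and $\sR^{I_2\cup I_3}$ as the primal space. Let $P$ be the coordinate projection onto $\sR^{I_3}$. We call
\begin{equation}\label{layered}
\min\ \frac\ell2\|Px\|^2-\ip cx\quad\text{subject to}\quad Ax=b
\end{equation}
a \emph{layered problem} if $(c,b)\in\sR^I$ is supported on level $0$ and every nonzero entry of $A$ joins two adjacent levels. Lemma \ref{lem:hide} in the Appendix shows that, after replication and a random rotation, $M$ products do not suffice to estimate the part of a solution that lies beyond level $M$.

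\begin{prop}\label{prop:lowM}
For every $M\ge0$ we have $\Err(\infty,M)\ge\eps_M$.
\end{prop}

\begin{proof}
Assume $a=1$ and write $\eps=\eps_M$. Let $I=\{0,\dots,M+1\}$, with $i$ at level $i$. The dual indices are those with the parity of $M$. Let $I_3=\{M+1\}$, and let $I_2$ consist of the remaining indices. For $0\le i\le M$, edge $i$ joins $i$ and $i+1$, so it has one primal and one dual end. Give it the positive weights
\[
(\mu_i,\nu_i):=\Bigl(\frac{R^2-\eps^2/\ell^2}M,\ \frac{D^2-\eps^2}M\Bigr)\quad(i<M),\qquad
(\mu_M,\nu_M):=\Bigl(\frac{\eps^2}{\ell^2},\ \eps^2\Bigr).
\]
Equation \eqref{epsM} says that $\sqrt{\mu_i\nu_i}=\eps^2/\ell$ on every edge.

For a primal index $j$, define $z_j>0$ by letting $z_j^2$ be the sum of the $\mu_i$ over the edges that meet $j$. For a dual index do the same with the $\nu_i$. The vector $z=(x_*,\lambda_*)$ satisfies $\|x_*\|\le R$, $\|\lambda_*\|\le D$ and $z_{M+1}=\eps/\ell$. Let $A$ have the entry
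\[
(-1)^{M+1-i}\,\frac{\eps^2/\ell}{z_iz_{i+1}}
\]
on edge $i$, and no other nonzero entries. If $i'$ and $i''$ are the primal and the dual end of edge $i$, then
\[
2|\ip{Ax}\lambda|\le\sum_{i=0}^M\Bigl(\frac{\mu_ix_{i'}^2}{z_{i'}^2}+\frac{\nu_i\lambda_{i''}^2}{z_{i''}^2}\Bigr)=\|x\|^2+\|\lambda\|^2 .
\]
Hence $\|A\|\le1$.

Consider $(A^*\lambda_*,Ax_*)\in\sR^I$. At an index $1\le j\le M$ the two edges contribute $\pm\eps^2/(\ell z_j)$ with opposite signs, so the entry is zero. At the index $M+1$ the entry is $-\eps=-\ell z_{M+1}$. Define $(c,b)$ as the part of this vector at the index $0$. Then $Ax_*=b$ and $A^*\lambda_*=c-\ell Px_*$. So $z$ is a primal-dual solution of a layered problem in $\sP(\ell,1,R,D)$.

Every copy of this problem, in the sense of Lemma \ref{lem:hide}, belongs to the same class and satisfies $Pg_*=\ell Px_*$. Apply that lemma with $\iota=3$ to the estimate $P\hat g/\ell$ of $Px_*$. It shows that the worst-case expected error of $\hat g$ is at least $\ell z_{M+1}=\eps$.
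\end{proof}

\subsection{The lower bound for gradients}

The hard function is modelled on Drori's \cite{Drori}. His minimizer has gradient zero, while ours has a hidden gradient normal to the feasible set. Random directions, and a norm term that makes distant queries useless, are standard devices against randomized methods \cite{WS,DG}.

\begin{prop}\label{prop:lowN}
For every $N\ge1$ we have $\Err(N,\infty)\ge\min\{aD,\ell R/(2\tau_N)\}$. This remains true if the class is restricted to operators with $AA^*=a^2\Id$.
\end{prop}

\begin{proof}
Assume $\ell=a=1$. Let $0<\eps<\min\{D,R/(2\tau_N)\}$ and choose $\kappa>1$ with $2\kappa\tau_N\eps\le R$. Put $r_{N+1}:=\eps^2$ and $\gamma_{N+1}:=\eps$. For $k=N,\dots,1$ put
\[
r_k:=\frac{2\tau_k}{2\tau_k-1}\,r_{k+1},\qquad\gamma_k:=\sqrt{r_k-r_{k+1}} .
\]
Then $r_k^2/\gamma_k^2=2\tau_kr_k=4\tau_k^2r_{k+1}-4\tau_{k-1}^2r_k$, and so
\begin{equation}\label{tele}
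\sum_{k=1}^Nr_k^2/\gamma_k^2=4\tau_N^2\eps^2 .
\end{equation}

\emph{The problem.} For a large $K$ take $\sX=\sR^K\times\sR^K$, $\sY=\sR^K$, $A(x',x'')=x''$ and $b=0$. Let $e_1,\dots,e_N$ be a uniformly random orthonormal system in $\ker A$. Let $e_{N+1}$ be an independent uniform unit vector in $(\ker A)^\perp$. With $\gamma:=1+\max_k\gamma_k$, define for $k\le N+1$
\[
\varphi_k(x):=\max\Bigl\{\gamma(\|x\|-R-\eps),\ \max_{i\le k}\bigl(\gamma_i\ip{e_i}x+\kappa r_i\bigr)\Bigr\},\qquad
f_k(x):=\min_p\Bigl\{\varphi_k(p)+\frac12\|x-p\|^2\Bigr\}.
\]
The objective is $f:=f_{N+1}$. It is convex, and its gradient $\Id-\prox_{\varphi_{N+1}}$ is $1$-Lipschitz.

The point $x_*:=-\kappa\sum_{i\le N}(r_i/\gamma_i)e_i$ is feasible, and $\|x_*\|\le R$ by \eqref{tele}. At $x_*-\eps e_{N+1}$ the last affine function equals $(\kappa-1)\eps^2>0$, while all other terms in $\varphi_{N+1}$ are nonpositive. Hence $\nabla f(x_*)=\eps e_{N+1}$. So the problem belongs to $\sP(1,1,R,D)$, and $g_*=\eps e_{N+1}$.

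\emph{An auxiliary run.} Run a given method, answering its $k$-th query $x_k$ with the value and gradient of $f_k$ instead of $f$. Apart from the seed, $x_k$ depends only on $e_1,\dots,e_{k-1}$, and $p_k:=\prox_{\varphi_k}(x_k)$ depends only on $e_1,\dots,e_k$. We claim that
\begin{equation}\label{agree}
\varphi_{N+1}(p_k)=\varphi_k(p_k)\quad\text{for all }k\le N
\end{equation}
with probability tending to one as $K\to\infty$.

If $\|p_k\|>\varrho:=\gamma(R+\eps)+\kappa r_1$, the norm term dominates all affine functions and the equality holds. Otherwise $\|x_k\|\le\varrho+\gamma$, since $\varphi_k$ is $\gamma$-Lipschitz. Fix $\varsigma>0$ with $2\gamma\varsigma\le(\kappa-1)\min_i\gamma_i^2$. For any $v$ of norm at most $\varrho+\gamma$ that is determined by the seed and $e_1,\dots,e_{j-1}$, we have $\Ex\ip{e_j}v^2\le(\varrho+\gamma)^2/(K-N)$. By Chebyshev's inequality, with probability tending to one,
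\[
|\ip{e_k}{x_k}|\le\varsigma\quad\text{and}\quad|\ip{e_j}{p_k}|\le\varsigma\quad(j>k)
\]
hold for all $k$ with $\|p_k\|\le\varrho$. Consider such a $k$. The vector $x_k-p_k$ is a convex combination of the $\gamma_ie_i$ and a subgradient of $\gamma\|\cdot\|$ at $p_k$. If $\ip{e_k}{p_k}<0$, it follows that $\ip{e_k}{x_k-p_k}\le\gamma_k$. In every case, then, $\ip{e_k}{p_k}\ge-\gamma_k-\varsigma$. For $j>k$ we conclude that
\[
\varphi_k(p_k)\ge\kappa r_k-\gamma_k^2-\gamma\varsigma\ge\kappa r_{k+1}+\gamma\varsigma\ge\gamma_j\ip{e_j}{p_k}+\kappa r_j ,
\]
which proves the claim.

\emph{Conclusion.} Since $\varphi_{N+1}\ge\varphi_k$, relation \eqref{agree} implies that $f$ and $f_k$ have the same value and gradient at $x_k$. So the true run coincides with the auxiliary one with probability tending to one. The output of the auxiliary run is independent of $e_{N+1}$. Hence the distance from $\eps e_{N+1}$ to the span of this output tends to $\eps$ in probability. The worst-case expected error is therefore at least $\eps$.
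\end{proof}

\subsection{The minimax error}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $\ell,a,R,D>0$, and let $\eps_M$ and $\Psi$ be given by \eqref{epsM} and \eqref{Psi}. The following statements hold.
\begin{enumerate}
\item $\Err(\infty,M)=\eps_M$ for every integer $M\ge0$.
\item $\Err(N,\infty)=\min\{aD,\ell R/(2\tau_N)\}$ for every integer $N\ge1$.
\item $\frac25\Psi(N,M)\le\Err(N,M)\le2\Psi(N,M)$ for all integers $N,M\ge1$.
\item $\Err(M,M)\sim\sqrt{\ell aRD/M}$ as $M\to\infty$.
\end{enumerate}
The lower bounds hold for randomized methods, and the upper bounds are achieved by deterministic ones.
\end{thm}

\begin{proof}
Statements (i) and (ii) follow from Propositions \ref{prop:upM}, \ref{prop:upN}, \ref{prop:lowM} and \ref{prop:lowN}, together with the output $0$.

(iii) Write $\Psi=\Psi(N,M)$. Both values in (i) and (ii) are lower bounds for $\Err(N,M)$. If $\ell^2R^2/N^2\ge\frac45\Psi^2$, then (ii) and $\tau_N\le N$ give $\Err(N,M)^2\ge\Psi^2/5$. Otherwise $\ell aRD/M\ge\Psi^2/5$, and \eqref{epsbounds} gives $\eps_M^2\ge\Psi^2/6$. This proves the lower bound.

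In view of the outputs $0$ and $\nabla f(0)$, it remains to reach a squared error of at most $4\ell^2R^2/N^2+4\ell aRD/M$ when $N\ge2$. In Proposition \ref{prop:upNM} choose $m_k=m$ and $\hat s_k=k/n$. Then $\Gamma=2m/(n+1)$ and $2H_n=m(n+1)$, so
\[
\|\hat g-g_*\|^2\le\frac{2\ell^2R^2}{(n+1)^2}+\frac{\ell aRD}{m(n+1)} .
\]
Let $J=\lceil M/2\rceil$. If $J\ge N-1$, take $n=N-1$ and $m=\lfloor J/n\rfloor$. Then $mn\ge M/4$, which suffices. If $J<N-1$, take $n=J$ and $m=1$. The bound is then at most $8\ell^2R^2/M^2+2\ell aRD/M$, which suffices when $4\ell R\le aDM$. In the remaining case $a^2D^2\le4\ell aRD/M$, and we output $0$.

(iv) The lower bound follows from (i) and \eqref{epsbounds}. For the upper bound take $n=\lceil M/2\rceil$, $m_k=1$ and $\hat s_k=\min\{1,k/k_0\}$, where $k_0=\lceil\sqrt n\rceil$. Then $\Gamma\le2/k_0\to0$ and $2H_n\ge2(n-k_0)\sim M$.
\end{proof}

\begin{rmk}
The theorem has the following consequences.
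\begin{itemize}
\item \emph{Time rescaling.} Suppose that a discretization of \eqref{ds} accesses $A$ through a bounded number of products per step. The lower bound in (i) applies to the outputs $\nabla f(x_k)$ and $-A^*\lambda_k$. Hence the worst case over the class of each quantity in \eqref{HNrate} is at least of order $k^{-1/2}$ at step $k$. This holds for all $\alpha$, $\beta$, $\theta$ and $\delta$, even if $f$ is treated implicitly.

\item \emph{Multipliers as output.} Lemma \ref{lem:filter} turns $\hat g$ into a vector $\hat\lambda$ with $\|A^*(\hat\lambda-\lambda_*)\|\le\|\hat g-g_*\|+aD/m$, using at most $2m$ products. With $m=\lceil M^{3/4}\rceil$ we see that (iv) also holds for this measure of error.

\item \emph{Composite problems.} By Remark \ref{rmk:comp}, formula (i) is also exact for the larger class of problems $\min_xf(x)+h(Ax)$ described there.

\item \emph{Partial strong convexity.} For strongly convex objectives, the accelerated method of \cite{CP} gives the rate $\bO(1/M^2)$ for $\|x-x_*\|^2$. For objectives that are strongly convex only on a subspace, Valkonen and Pock \cite{VP} obtained mixed rates $\bO(1/M^2)+\bO(1/M)$ on that subspace. The slow term cannot be removed in general. Indeed, consider the problems in $\sP(\ell,a,R,D)$ of the form \eqref{layered}, with a known vector $c$ and a known orthogonal projection $P$. Our proofs show that the minimax error for $Px_*$ is exactly $\eps_M/\ell$, whose square is asymptotic to $aRD/(\ell M)$.
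\end{itemize}
\end{rmk}

\section{Approximation of the multiplier itself}

Let $\sP_\sigma$ consist of the problems in $\sP(\ell,a,R,D)$ with $\|A^*\mu\|\ge\sigma\|\mu\|$ for all $\mu\in\sY$, where $\sigma>0$ is known to the method. The multiplier is then unique, and we ask for an estimate $\hat\lambda$ of it. In the lower bound below, links of the objective alternate with long chains of constraints, as in \cite{Scaman}. Reweighting the ends of each chain gives the second factor $1/\sigma$.

\begin{thm}\label{thm:mult}
There are absolute constants $c,C>0$ with the following properties. Let $0<\sigma\le a/3$, and let $\eps>0$ be sufficiently small in terms of $\ell,a,R,D,\sigma$.
\begin{enumerate}
\item A deterministic method achieves $\|\hat\lambda-\lambda_*\|\le\eps$ on $\sP_\sigma$ with at most $C\ell R/(\sigma\eps)$ gradients and $C\ell aR/(\sigma^2\eps)$ products.
\item A method with $\Ex\|\hat\lambda-\lambda_*\|\le\eps$ on $\sP_\sigma$ needs at least $c\ell R/(\sigma\eps)$ gradients, even if it is given $A$. It needs at least $c\ell aR/(\sigma^2\eps)$ products, even if it is given $f$.
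\end{enumerate}
\end{thm}

\begin{proof}
(i) Start from $\lambda_0=0$, and suppose that $\|\lambda_j-\lambda_*\|\le D_j:=2^{-j}D$. The problem with objective $f+\ip{A^*\lambda_j}\cdot$ has the primal-dual solution $(x_*,\lambda_*-\lambda_j)$, so it belongs to $\sP(\ell,a,R,D_j)$. By Theorem \ref{thm:main}(iii), its vector $g_*$ can be found within $\sigma D_j/4$ using $\bO(1+\ell R/(\sigma D_j))$ gradients and $\bO(1+\ell aR/(\sigma^2D_j))$ products. Lemma \ref{lem:filter} with $m=\lceil4a/\sigma\rceil$ then gives $\mu$ with $\|A^*(\lambda_j+\mu-\lambda_*)\|\le\sigma D_j/2$. So $\lambda_{j+1}:=\lambda_j+\mu$ is within $D_{j+1}$ of $\lambda_*$.

Stop as soon as $D_j\le\eps$. The total cost is $\bO(\ell R/(\sigma\eps)+\log(D/\eps))$ gradients and $a/\sigma$ times this bound in products. For small $\eps$ the logarithm is absorbed.

(ii) Proposition \ref{prop:lowN}, with $\sigma$ in place of $a$, concerns problems in $\sP_\sigma$ with $\|A^*\mu\|=\sigma\|\mu\|$. It shows that $N$ gradients leave an error of at least $\min\{D,\ell R/(2\sigma N)\}$. This proves the first assertion.

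For the second, we may assume $a=1$. Put $m:=\lfloor1/(3\sigma)\rfloor\ge1/(6\sigma)$. Let $\pi_0=\pi_m=m^{-1/2}$ and $\pi_i=1$ for $0<i<m$. Define $A_m\colon\sR^{m+1}\to\sR^m$ by
\[
(A_mx)_i=\tfrac12(\pi_ix_i-\pi_{i-1}x_{i-1}),\qquad i=1,\dots,m .
\]
Then $\|A_m\|\le1$ and $4\|A_m^*\mu\|^2=(\mu_1^2+\mu_m^2)/m+\sum_{i=1}^{m-1}(\mu_{i+1}-\mu_i)^2$. By the Cauchy--Schwarz inequality, $\mu_i^2\le8m\|A_m^*\mu\|^2$ for every $i$. Hence $\|A_m^*\mu\|\ge\|\mu\|/(3m)\ge\sigma\|\mu\|$.

Let $M\ge m$ and $n:=\lceil(M+1)/m\rceil\le2M/m$. Let $A$ be the direct sum of $n$ copies of $A_m$, acting on $x=(x^1,\dots,x^n)$. Take $b=0$ and, for some $\nu>0$,
\[
f(x)=\frac\ell4\sum_{j=1}^{n-1}(x^j_m-x^{j+1}_0)^2+\frac\ell2(x^n_m)^2-\nu x^1_0 .
\]
Put $X_j:=(2(n-j)+1)\nu/\ell$. The point $x_*$ with coordinates $x^j_i=X_j/(\sqrt m\,\pi_i)$ is feasible, and every block of $\nabla f(x_*)$ equals $(-\nu,0,\dots,0,\nu)$. So $x_*$ is optimal, and all $nm$ entries of $\lambda_*$ equal $-2\sqrt m\,\nu$. We have
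\[
\|\lambda_*\|=2m\sqrt n\,\nu,\qquad\|x_*\|^2\le3\sum_jX_j^2\le\frac{4n^3\nu^2}{\ell^2}=\Bigl(\frac n{\ell m}\|\lambda_*\|\Bigr)^2 .
\]
Choose $\nu$ so that $\|\lambda_*\|=\min\{D,\ell Rm/n\}$. The problem then belongs to $\sP_\sigma$.

Give $x^j_i$ the level $2((j-1)m+i)$, and give the $k$-th dual coordinate the level $2k-1$. The coordinates $x^j_m$ and $x^{j+1}_0$ share a level. Replace them by $(x^j_m\pm x^{j+1}_0)/\sqrt2$, and let $I_3$ consist of the differences and of $x^n_m$. The problem is now layered, and at least half of the dual coordinates lie beyond level $M$. By Lemma \ref{lem:hide} with $\iota=1$, the worst-case expected error after $M$ products is at least
\[
\frac{\|\lambda_*\|}{\sqrt2}\ge\frac1{\sqrt2}\min\Bigl\{D,\ \frac{\ell R}{72\sigma^2M}\Bigr\}.
\]
A method with fewer than $m$ products is covered by the case $M=m$. For small $\eps$ this gives the assertion.
\end{proof}

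\appendix
\section{Appendix}

The first lemma is the source of the lower bounds for products. Its proof rests on rotation invariance, as do the lower bounds for matrix-vector queries in \cite{SER,Chewi}. Replicating the problem lets us keep the exact constant.

Consider a layered problem \eqref{layered} with a primal-dual solution $z\in\sR^I$. Let $(e_i)_{i\in I}$ be the standard basis. For $K\ge1$ fix a unit vector $\omega\in\sR^K$ and put $Z_\iota:=\sR^{I_\iota}\otimes\sR^K$ for $\iota=1,2,3$. Let $\mathcal G$ be the group of orthogonal maps of $\sR^I\otimes\sR^K$ that preserve each $Z_\iota$ and fix $e_i\otimes\omega$ for every $i$ of level $0$.

For $U\in\mathcal G$, the corresponding \emph{copy} is the problem \eqref{layered} on $\sX=Z_2\oplus Z_3$ and $\sY=Z_1$ with the data
\[
P\otimes\Id,\qquad c\otimes\omega,\qquad U(A\otimes\Id)U^*,\qquad b\otimes\omega .
\]
Only the constraint operator depends on $U$, and it has the same singular values as $A$. The copy has the primal-dual solution $U(z\otimes\omega)$, whose primal and dual parts have the same norms as those of $z$.

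\begin{lem}\label{lem:hide}
Let $\iota\in\{1,2,3\}$, and let $z^\circ$ be the part of $z$ on the indices in $I_\iota$ of level greater than $M$. Suppose that a possibly randomized method knows the objective and the right-hand side, makes at most $M$ products, and estimates the $Z_\iota$-component of $U(z\otimes\omega)$. Then the supremum of its expected error over all $K$ and all copies is at least $\|z^\circ\|$.
\end{lem}

\begin{proof}
Let $K>M|I|+1$, and let $U$ be uniformly distributed on $\mathcal G$. By conditioning on the seed we may assume that the method is deterministic. Define $B$ on $\sR^I$ by $B(x,\lambda)=(A^*\lambda,Ax)$. Every product is a query of the form $\zeta\mapsto U(B\otimes\Id)U^*\zeta$. Let $L_k$ be the span of the $e_i$ of level at most $k$. Then $BL_k\subseteq L_{k+1}$.

We construct random subspaces $\{0\}=W_0\subseteq W_1\subseteq\dots\subseteq W_M$ of $\sR^K$ with $\dim W_k\le k|I|$. After $k$ queries we disclose $W_k$ and the restriction of $U$ to
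\[
T_k:=\sR^I\otimes W_k+L_k\otimes\omega .
\]
This space is a direct sum of subspaces of $Z_1$, $Z_2$ and $Z_3$. We maintain two properties. The information disclosed so far determines the first $k$ answers. Given this information, $U$ is uniform among the elements of $\mathcal G$ with the disclosed restriction to $T_k$. Both properties hold for $k=0$.

Write the next query as $\zeta=\zeta_0+\zeta_1+\zeta_2+\zeta_3$, where $\zeta_0\in UT_k$ and $\zeta_r\in Z_r\cap(UT_k)^\perp$ for $r=1,2,3$. First disclose
\[
U^*(\zeta_1+\zeta_2+\zeta_3)=:\sum_{i\in I}e_i\otimes\xi_i ,
\]
and put $W_{k+1}:=W_k+\spn\{\xi_i:i\in I\}$. Then disclose $U$ on $T_{k+1}$. Each disclosure prescribes $U$ on a larger subspace of $T_{k+1}$, and so leaves it uniform subject to that restriction. Moreover, $U^*\zeta\in\sR^I\otimes W_{k+1}+L_k\otimes\omega$. Hence $(B\otimes\Id)U^*\zeta\in T_{k+1}$, and the answer is determined. This completes the induction.

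We now show that $W_M$ is almost orthogonal to $\omega$. Given the past, the vectors $U^*\zeta_r$ are independent and uniform on spheres in $Z_r\cap T_k^\perp$. So, up to one scalar factor for each $r$, the $\xi_i$ are distributed as independent standard Gaussian vectors. They lie in $(W_k+\sR\omega)^\perp$ if $i$ has level at most $k$, and in $W_k^\perp$ otherwise.

Adjoin the nonzero $\xi_i$ to $W_k$ one at a time, beginning with those of level at most $k$. These do not change the projection of $\omega$. Each of the others adds a uniformly random direction from the orthogonal complement of the current subspace, whose dimension is at least $K-M|I|$. Therefore the projection $\omega'$ of $\omega$ onto $W_M^\perp$ satisfies
\[
\Ex\|\omega'\|\ge\Ex\|\omega'\|^2\ge1-\frac{M|I|}{K-M|I|}.
\]

The $Z_\iota$-component of $z\otimes\omega$ is the sum of an element of $T_M$ and of $z^\circ\otimes\omega'\in T_M^\perp$. Given all disclosed information, the error is thus $\|v+\xi\|$, where $v$ is fixed and $\xi:=U(z^\circ\otimes\omega')$ has a symmetric distribution. Since $\|v+\xi\|+\|v-\xi\|\ge2\|\xi\|$, the expected error is at least $\|z^\circ\|\,\Ex\|\omega'\|$. Let $K\to\infty$.
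\end{proof}

The second lemma is a standard polynomial filter, built from the Fej\'er kernel.

\begin{lem}\label{lem:filter}
Let $\|A\|\le a$, $\|\lambda_*\|\le D$ and $\hat g\in\sX$. For every integer $m\ge1$, at most $2m$ products yield a vector $\hat\lambda$ with
\[
\|A^*(\hat\lambda-\lambda_*)\|\le\|\hat g-g_*\|+aD/m .
\]
\end{lem}

\begin{proof}
Assume $a=1$. Let $q$ be the polynomial of degree $m-1$ with $q(\sin^2\psi)=\sin^2(m\psi)/(m^2\sin^2\psi)$. Then $q(0)=1$, and on $[0,1]$ we have $0\le q\le1$ and $\sqrt t\,q(t)\le1/m$. Write $1-q(t)=t\chi(t)$ and put $\hat\lambda:=-A\chi(A^*A)\hat g$. Then
\[
A^*(\hat\lambda-\lambda_*)=-\bigl(\Id-q(A^*A)\bigr)(\hat g-g_*)-q(A^*A)A^*\lambda_* ,
\]
and the spectral theorem gives the estimate.
\end{proof}

\end{document}
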